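\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}

\title{Contractive Funnel Control for Sector-Bounded Matrix Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
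We study when a funnel-controlled system forgets its initial state and can be simulated accurately for all time. The input gain $G$ is a constant positive definite matrix, not necessarily symmetric. We prove that a single linear change of coordinates makes the componentwise funnel controller contractive for all $G$ whose norm is at most a given multiple of the smallest eigenvalue of $G+G^\top$. The plant has relative degree one, a nonlinear drift and stable linear internal dynamics. The funnel must be narrow in relation to the gain and the Lipschitz constant of the plant, but the speed of the reference is not restricted. Implicit Euler is then contractive for every step size, and its first-order error bound is uniform in time and independent of the minimal funnel width.

For two or more outputs, both the corners of the funnel and the sector bound are needed within the class of static $C^1$ barrier feedbacks on convex cross-sections. Consider the plant $\dot y=-y+Gu$ and any constant funnel width. If the cross-section is smooth, then for almost every $G$ some periodic reference produces an unstable periodic solution. No feedback of the class avoids this for all positive definite $G$, and the Euclidean funnel controller avoids it exactly for the symmetric ones.
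\end{abstract}

\begin{keyword}
Funnel control \sep contractivity \sep matrix gain \sep implicit Euler \sep polyhedral norm \sep Skorokhod problem
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A funnel controller keeps the tracking error $e=y-\yr$ of an uncertain plant in a prescribed time-varying set, by means of a feedback that is singular at the boundary of that set. The standard example is the Euclidean controller
\begin{equation}\label{eq:euclid}
u(t)=-\frac{e(t)}{\psi(t)-\|e(t)\|},
\end{equation}
which enforces $\|e(t)\|<\psi(t)$. The method is due to Ilchmann, Ryan and Sangwin \cite{IRS} and now covers large classes of nonlinear systems \cite{BIR21,Survey}. Componentwise bounds are used in prescribed performance control \cite{BR}, and star-shaped cross-sections are treated in \cite{Kirchhoff}.

These results bound each trajectory separately. The comparison of two trajectories is the subject of contraction theory \cite{LS,PPWN}. A contractive loop forgets its initial state, has a unique periodic response to periodic data, and does not accumulate discretization errors. Berger, Gernandt and Mitra \cite{BGM} proved contractivity and uniform-in-time Euler error bounds for \eqref{eq:euclid} applied to $\dot y=f(y)+gu$, provided that the funnel damping dominates the expansion of $f$. Their argument uses a scalar gain $g>0$, and they leave positive definite matrix gains open. Positive definiteness without symmetry is a standard structural hypothesis of multivariable funnel control.

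We address this question for plants
\begin{equation}\label{eq:plant}
\dot y=f(y,z)+Gu,\qquad \dot z=Qz+Py,
\end{equation}
with $y,u\in\R^m$, $z\in\R^q$, locally Lipschitz $f$ and Hurwitz $Q$. It turns out that the contractivity of \eqref{eq:euclid} extends to no nonsymmetric $G$, however narrow the funnel is, and that the shape of the funnel is responsible. We therefore consider
\begin{equation}\label{eq:controller}
u(t)=-\sum_{i=1}^n \frac{\ip{v_i}{e(t)}}{\psi(t)-|\ip{v_i}{e(t)}|}\,v_i
\end{equation}
with fixed vectors $v_i\in\R^m$. For $n=m$ this is the componentwise funnel controller after a linear change of the input and output coordinates. Our main result is that the $v_i$ can be chosen once for a whole sector of gains
\[
\mathcal G_\sigma:=\{G\in\R^{m\times m}\mid g(G)>0,\ \|G\|\le\sigma g(G)\},
\qquad g(G):=\min_{\|x\|=1}\ip{x}{Gx}.
\]
Every positive definite matrix belongs to $\mathcal G_\sigma$ for some $\sigma\ge1$.

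The difficulty is that a suitable reference drives the error along any path in the funnel. Contractivity for all references thus requires stability of $\dot\delta=-G\sum_ic_i(t)v_iv_i^\top\delta$ under arbitrarily large and arbitrarily fast coefficients $c_i(t)$. The same geometry governs the Skorokhod problem with oblique reflection in a polyhedron. There, Dupuis and Ishii \cite{DI} derived Lipschitz continuity from the existence of a suitable convex body; see also \cite{DR,KV}. Such a body is known to exist for normal reflection, which corresponds to symmetric $G$, and under diagonal dominance conditions of Harrison--Reiman type \cite{HR,DI,DR}. Neither case covers $\mathcal G_\sigma$ for $m\ge3$ and $\sigma\ge2$, whatever basis is used (Remark~\ref{rem:dominance}). We construct the bodies by an induction on the dimension. The graded scaling in this construction is in the spirit of Fisher and Fuller \cite{FF}, who treated constant diagonal gains.

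\paragraph{Contributions}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item For each compact set of positive definite matrices, every centrally symmetric polytope has a linear image that satisfies a strong form of the Dupuis--Ishii condition for all matrices of the set (Theorem~\ref{thm:basis}).
\item The resulting controller \eqref{eq:controller} keeps the error in the funnel for every positive definite $G$. If $G\in\mathcal G_\sigma$ and the funnel is narrow in the sense of Assumption~\ref{ass:narrow}, then the loop is exponentially contractive and depends Lipschitz continuously on the reference in the supremum norm (Theorem~\ref{thm:contraction}).
\item Under the same hypotheses, implicit Euler is uniquely solvable and contractive for every step size. Its error is $O(h)$ uniformly in time, with a constant that does not involve $\inf\psi$ (Theorem~\ref{thm:euler}).
\item Let $m\ge2$. Every static $C^1$ barrier feedback on a smooth convex cross-section loses contractivity for almost every $G$, and every such feedback on an arbitrary convex cross-section loses it for some positive definite $G$. The controller \eqref{eq:euclid} loses it for every nonsymmetric positive definite $G$ (Theorem~\ref{thm:obstruction}).
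\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:class} fixes the data and gives the funnel bound. Section~\ref{sec:contraction} constructs the polytope and proves contractivity. Section~\ref{sec:euler} deals with implicit Euler and Section~\ref{sec:obstruction} with the obstructions. An explicit example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses limitations.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_R(0)$ for the open ball, $\|\cdot\|_\infty$ for the essential supremum over $\R_{\ge0}$, and $\spr$ for the spectral radius. A matrix $G$ is \emph{positive definite} if $g(G)>0$. Elements of $W^{1,\infty}$ are identified with bounded Lipschitz functions.

\section{System class and continuous-time funnel bound}\label{sec:class}

Let $\yr\in W^{1,\infty}(\R_{\ge0},\R^m)$ and $\psi\in W^{1,\infty}(\R_{\ge0},\R)$ with $\inf\psi>0$, and write $g:=g(G)$. Since $Q$ is Hurwitz, we may choose the coordinates of $z$ so that $\ip{z}{Qz}\le-\beta\|z\|^2$ for some $\beta>0$. If $q=0$, we put $\|P\|=\|Q\|=0$ and take any $\beta>0$. Set
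\[
\psi_+:=\|\psi\|_\infty,\qquad \Psi_1:=\|\dot\psi\|_\infty,\qquad Y_1:=\|\dot y_{\rm ref}\|_\infty .
\]
Fix $Y_0\ge\|\yr\|_\infty$ and $Z_0\ge\|P\|(Y_0+\psi_+)/\beta$, and let
\[
\mathcal B:=\{(y,z)\mid \|y\|\le Y_0+\psi_+,\ \|z\|\le Z_0\}.
\]
Choose $M_f$ and $L_f$ such that, on $\mathcal B$,
\[
\|f\|\le M_f,\qquad \|f(\tilde y,\tilde z)-f(y,z)\|\le L_f\bigl(\|\tilde y-y\|+\|\tilde z-z\|\bigr),
\]
and put $A:=M_f+Y_1+\Psi_1$.

Let $v_1,\dots,v_n\in\R^m$ be such that
\begin{equation}\label{eq:K}
K:=\{x\in\R^m\mid |\ip{v_i}{x}|<1\text{ for all }i\}\subseteq B_1(0).
\end{equation}
In particular, the $v_i$ span $\R^m$. With the scaled error $x:=e/\psi$, the controller \eqref{eq:controller} reads $u=-\gamma(x)$, where $\gamma=\nabla\Phi$ and
\[
\Phi(x):=-\sum_{i=1}^n\Bigl(|\ip{v_i}{x}|+\log\bigl(1-|\ip{v_i}{x}|\bigr)\Bigr),\qquad x\in K.
\]
The function $\Phi$ is of class $C^2$, strongly convex, and tends to $+\infty$ at $\partial K$. Hence $\gamma:K\to\R^m$ is a homeomorphism. The derivative of $s\mapsto s/(1-|s|)$ is at least one, so
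\begin{equation}\label{eq:H}
D\gamma(x)\in\mathcal H_+:=\Bigl\{\sum_{i=1}^nc_iv_iv_i^\top\Bigm| c_i\ge1\Bigr\}.
\end{equation}
Likewise, $\gamma(\tilde x)-\gamma(x)=H(\tilde x-x)$ for some $H\in\mathcal H_+$ that depends on $x,\tilde x\in K$.

An initial value is called \emph{admissible} if $x(0)\in K$ and $\|z(0)\|\le Z_0$. The usual barrier argument shows that feasibility requires no quantitative knowledge of $G$.

\begin{proposition}[Funnel bound]\label{prop:margin}
Let $G$ be positive definite. For every admissible initial value, the closed loop \eqref{eq:plant}, \eqref{eq:controller} has a unique global solution. It stays in $\mathcal B$ and satisfies
\[
\Phi(x(t))\le\Phi_0:=\max\Bigl\{\Phi(x(0)),\ \max_{\|\gamma(x)\|\le A/g}\Phi(x)\Bigr\}\qquad\forall\,t\ge0.
\]
In particular, $u$ is bounded and $\sup_{t\ge0}\|e(t)\|/\psi(t)<1$.
\end{proposition}

\begin{proof}
The maximal solution satisfies $\|y\|\le Y_0+\psi_+$ by \eqref{eq:K}. Hence $\frac{\rm d}{{\rm d}t}\|z\|\le-\beta(\|z\|-Z_0)$ almost everywhere, and $(y,z)$ stays in $\mathcal B$. Therefore
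\begin{equation}\label{eq:xdot}
\psi\dot x=Gu+w,\qquad w:=f(y,z)-\dot y_{\rm ref}-\dot\psi x,\qquad\|w\|\le A.
\end{equation}
It follows that $\psi\frac{\rm d}{{\rm d}t}\Phi(x)\le-g\|u\|^2+A\|u\|$, which is negative whenever $\Phi(x)>\Phi_0$. Thus $x$ remains in the compact set $\{\Phi\le\Phi_0\}\subset K$, and the solution is global.
\end{proof}

\section{Contractivity}\label{sec:contraction}

\subsection{Choice of the polytope}

We look for a polyhedral norm that does not increase when a point moves along $a_i$ towards the hyperplane $\ker\ell_i$. Condition (c) below expresses this with a margin and is a polyhedral version of the condition in \cite[Assumption~2.1]{DI}. Conditions (a) and (b) are added so that an induction closes.

\begin{definition}\label{def:cert}
Let $(a_i,\ell_i)$ be a finite family of vectors $a_i\in\R^m$ and linear functionals $\ell_i$ on $\R^m$, and let $R>0$. An \emph{$R$-certificate} for this family is a finite set $\mathcal N=-\mathcal N$ of linear functionals with the following properties. The function $N(x):=\max_{\nu\in\mathcal N}\nu(x)$ is a norm. For each $\nu\in\mathcal N$ there is $\omega_\nu>0$ such that, for all $i$ and all $x,x'$ in the face $F_\nu:=\{x\mid\nu(x)=N(x)=1\}$,
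\begin{enumerate}[label=(\alph*)]
\item $|\ell_i(x-x')|<\omega_\nu$;
\item $|\ell_i(x)|<\omega_\nu$ if $\nu(a_i)=0$;
\item $\sgn(\nu(a_i))\,\ell_i(x)>R\,\omega_\nu$ if $\nu(a_i)\ne0$.
\end{enumerate}
\end{definition}

The definition does not depend on the choice of linear coordinates. A certificate remains valid if each $a_i$ is multiplied by its own positive factor, or if all $\ell_i$ are multiplied by a common positive factor. If each pair $(a_i,\ell_i)$ is multiplied by a number $s_i\ne0$, it remains valid with $R\min_i|s_i|/\max_i|s_i|$ in place of $R$. Functionals with empty face can be removed without changing $N$.

\begin{theorem}[One polytope for a compact set of gains]\label{thm:basis}
Let $b_1,\dots,b_n\in\R^m$, let $\mathcal C\subset\R^{m\times m}$ be a compact set of positive definite matrices, and let $R\ge1$. There is an invertible $T\in\R^{m\times m}$ such that, with $v_i:=Tb_i$, the family
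\[
\bigl(v_i,\ \ip{v_i}{G\,\cdot\,}\bigr),\qquad i=1,\dots,n,
\]
has an $R$-certificate for every $G\in\mathcal C$.
\end{theorem}

The proof makes the $v_i$ almost parallel. Motion in their common direction is then fast, and the remaining slow motion is governed by the differences $v_i-v_j$ and a Schur complement of $G$. This is a problem of the same kind in dimension $m-1$.

\begin{proof}
Zero vectors impose no condition, so we assume that $n\ge1$ and all $b_i\neq0$. We use induction on $m$, for all $n$, $b_i$, $\mathcal C$ and $R$ simultaneously. For $m=1$, take $T=1$, $\mathcal N=\{\pm\mathrm{id}\}$ and $\omega_\nu$ small. Now let $m\ge2$.

\emph{Step 1: Normalization.}
For a functional $\lambda$ with $\lambda(b_i)\ne0$ for all $i$, and a set $E$ of index pairs, let
\[
d_E(\lambda):=\dim\spn\Bigl\{\frac{b_i}{\lambda(b_i)}-\frac{b_j}{\lambda(b_j)}\Bigm|(i,j)\in E\Bigr\}.
\]
Each $d_E$ is lower semicontinuous. Hence, if $\lambda_0$ maximizes $\sum_Ed_E$, then every $d_E$ is constant near $\lambda_0$. We may rescale the $b_i$ at the price of a larger $R$, and we may apply a linear isomorphism to them, which is absorbed in $T$. We can therefore assume that $\lambda_0$ is the first coordinate and
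\[
b_i=(1,p_i),\qquad p_i\in\R^{m-1},\qquad p_1=0.
\]
Put $q_i(s):=p_i/(1+\ip{s}{p_i})$ for small $s\in\R^{m-1}$. For $\lambda=(1,s)$, the differences that define $d_E(\lambda)$ lie in $\ker\lambda$, and deleting the first coordinate is injective on $\ker\lambda$. Consequently, for every $E$,
\begin{equation}\label{eq:rank}
\dim\spn\{q_i(s)-q_j(s)\mid(i,j)\in E\}\ \text{ is constant for $s$ near }0.
\end{equation}
This property is preserved if an invertible linear map is applied to the $p_i$.

Write
\[
G=\begin{pmatrix}g_{11}&g_{12}^\top\\ g_{21}&G_{22}\end{pmatrix},\qquad
S(G):=G_{22}-\frac{g_{21}g_{12}^\top}{g_{11}},
\]
with scalar $g_{11}>0$. For $x=(-\ip{g_{12}}{\zeta}/g_{11},\zeta)$ we have $\ip{x}{Gx}=\ip{\zeta}{S(G)\zeta}$. Thus $S(\mathcal C)$ is a compact set of positive definite matrices. Set
\[
D:=2R+2,\qquad R':=(R+1)(2D+1).
\]
Apply the induction hypothesis to the vectors $p_i-p_j$, the set $S(\mathcal C)$ and the number $R'$, and replace the $p_i$ by their images under the resulting matrix. Then, for every $G\in\mathcal C$,
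\begin{equation}\label{eq:IH}
\bigl(p_i-p_j,\ \ip{p_i-p_j}{S(G)\,\cdot\,}\bigr)_{i,j}\ \text{ has an $R'$-certificate.}
\end{equation}
We claim that $v_i=(1,\varepsilon p_i)$ has the required property for some $\varepsilon>0$. Otherwise there are $\varepsilon_k\downarrow0$ and $G_k\to G_\infty$ in $\mathcal C$ such that the $k$th family has no $R$-certificate. We construct one for all large $k$.

\emph{Step 2: Rescaling.}
Omit the index $k$ for a moment. For $x=(x_1,\zeta)$, replace the coordinate $x_1$ by $\xi:=(g_{11}x_1+\ip{g_{12}}{\zeta})/\varepsilon$. Then $Gx=(\varepsilon\xi,\ \varepsilon\xi g_{21}/g_{11}+S(G)\zeta)$, so
\[
\varepsilon^{-1}\ip{v_i}{Gx}=\Bigl(1+\frac{\varepsilon\ip{p_i}{g_{21}}}{g_{11}}\Bigr)\xi+\ip{p_i}{S(G)\zeta}.
\]
For small $\varepsilon$, the coordinate vector of $v_i$ is a positive multiple of $(1,\eta\,q_i(s))$, where $\eta:=\varepsilon^2/g_{11}$ and $s:=\varepsilon g_{12}/g_{11}$. Hence it suffices to treat the families $(a_i^k,\ell_i^k)$ on $\R\times\R^{m-1}$ obtained in this way. They satisfy
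\[
a_i^k=(1,\eta_kq_i^k),\qquad 0<\eta_k\to0,\qquad q_i^k\to p_i,\qquad \ell_i^k\to\ell_i,
\]
where $\ell_i(\xi,\zeta):=\xi+\pi_i(\zeta)$ and $\pi_i(\zeta):=\ip{p_i}{S(G_\infty)\zeta}$.

\emph{Step 3: A partition of the $\xi$-axis.}
Let $\mathcal N'$ be a certificate as in \eqref{eq:IH} for $G_\infty$, with nonempty faces $F_\nu$ and closed unit ball $B'$. Select one functional $\nu$ from each pair $\pm\nu$ in $\mathcal N'$, and carry out the following construction for each selected $\nu$.

Write $\omega:=\omega_\nu$, fix $\zeta_\nu\in F_\nu$, and call the level sets of $i\mapsto\nu(p_i)$ \emph{clusters}. For each cluster $C$, choose $j\in C$ and set
\[
t_C:=\nu(p_j),\qquad\theta_C:=-\pi_j(\zeta_\nu).
\]
Since $\pi_1=0$, conditions (a)--(c) for $\mathcal N'$ give, for $\zeta,\zeta'\in F_\nu$ and $i\in C$,
\begin{gather}
|\pi_i(\zeta-\zeta')|<\omega,\qquad |\ell_i(\xi,\zeta)-(\xi-\theta_C)|<2\omega,\label{eq:close}\\
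t_C>t_{C'}\ \Longrightarrow\ \theta_{C'}-\theta_C>R'\omega.\label{eq:order}
\end{gather}
As $R'>2D$, the intervals $J_C:=[\theta_C-D\omega,\theta_C+D\omega]$ are disjoint, and $t_C$ decreases strictly as they are traversed from left to right.

Let $\Omega:=1+\max_i\max_{B'}|\pi_i|$. Choose $X>(2R+1)\Omega$ so large that $(-X,X)$ contains the intervals $J_C$ of all selected $\nu$. For each $\nu$, subdivide $[-X,X]$ into closed \emph{pieces} $J$, namely the intervals $J_C$ and finitely many further intervals of positive length at most $\omega$. These data do not depend on $k$.

\emph{Step 4: The certificate.}
By \eqref{eq:rank}, the subspace
\[
W_k:=\spn\{q_i^k-q_j^k\mid i,j\text{ in the same cluster}\}
\]
has, for large $k$, the same dimension as the corresponding span of the $p_i-p_j$. It therefore converges to that span, on which $\nu$ vanishes. Composing $\nu$ with the orthogonal projection onto $W_k^\perp$ gives functionals $\nu^k\to\nu$ such that $\nu^k(q_i^k)$ has a common value $t_C^k$ for $i\in C$. Clearly $t_C^k\to t_C$.

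For large $k$ we can thus assign slopes $t_J^k$ to the pieces that decrease strictly from left to right, are bounded in $k$, and satisfy $t^k_{J_C}=t_C^k$. Let $\varphi^k$ be the continuous piecewise affine function on $[-X,X]$ with these slopes and with $\varphi^k(0)=0$. Let $\varphi_J^k$ be the affine function that agrees with it on $J$. By concavity, $\varphi^k\le\varphi_J^k$ on $[-X,X]$, with equality exactly on $J$. In particular, $\varphi_J^k(0)\ge0$. Define
\[
\mu_{\nu,J}^k(\xi,\zeta):=\frac{\nu^k(\zeta)-\eta_kt_J^k\,\xi}{1+\eta_k\varphi_J^k(0)},
\]
so that
\begin{equation}\label{eq:mu}
\mu_{\nu,J}^k(\xi,\zeta)\le1\iff\nu^k(\zeta)\le1+\eta_k\varphi_J^k(\xi).
\end{equation}
Let $\mathcal N^k$ consist of all $\pm\mu_{\nu,J}^k$ and the two functionals $\pm\xi/X$.

Where all members of $\mathcal N^k$ are at most one, we have $|\xi|\le X$ and $|\nu^k(\zeta)|\le1+O(\eta_k)$ for every selected $\nu$. Since $\mathcal N'$ defines a norm and $\nu^k\to\nu$, these sets are uniformly bounded for large $k$. Hence $\mathcal N^k$ defines a norm, and the unit balls accumulate only on $[-X,X]\times B'$ as $k\to\infty$.

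On the face of $\mu_{\nu,J}^k$, equality holds in \eqref{eq:mu} for $J$, and the inequality holds for all other pieces. This forces $\varphi_J^k(\xi)=\varphi^k(\xi)$, that is, $\xi\in J$. So these faces accumulate only on $J\times F_\nu$. The faces of $\xi/X$ accumulate only on $\{X\}\times B'$.

For $i\in C$, the number $\mu_{\nu,J}^k(a_i^k)$ is a positive multiple of $t_C^k-t_J^k$. It is zero if $J=J_C$, positive if $J$ lies to the right of $J_C$, and negative if $J$ lies to the left. In the last two cases it has the sign of $\xi-\theta_C$ on $J$.

\emph{Step 5: Verification.}
The signs just found do not depend on $k$, and (a)--(c) are strict inequalities. It therefore suffices to verify them for the limits $\ell_i$ on the compact limit sets. The functionals with the opposite sign are covered by symmetry.
\begin{itemize}[leftmargin=*]
\item For a piece $J$ that is none of the $J_C$, use the constant $2\omega$. Condition (a) follows from \eqref{eq:close}, and (b) is void. We have $|\xi-\theta_C|\ge D\omega$ for every $C$. Hence the left-hand side of (c) exceeds $(D-2)\omega=R\cdot2\omega$.
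\item For $J=J_C$, use the constant $(2D+1)\omega$. Condition (a) follows from \eqref{eq:close}. For $i\in C$ we have $|\ell_i|<(D+2)\omega$, which gives (b). For $i\in C'\ne C$, \eqref{eq:order} yields $|\xi-\theta_{C'}|>(R'-D)\omega$. Hence the left-hand side of (c) exceeds $(R'-D-2)\omega\ge R(2D+1)\omega$.
\item For $\xi/X$, which is positive on every $a_i^k$, use the constant $2\Omega$. Condition (a) holds by the choice of $\Omega$, and $\ell_i>X-\Omega>R\cdot2\Omega$ gives (c).
\end{itemize}
Thus $\mathcal N^k$ is an $R$-certificate for large $k$. This contradiction completes the induction.
\end{proof}

\begin{remark}[Diagonal dominance is not enough]\label{rem:dominance}
Let $m\ge3$ and $\sigma\ge2$. Then no basis $v_1,\dots,v_m$ makes $M(G):=(\ip{v_i}{Gv_j})_{i,j}$ strictly diagonally dominant for all $G\in\mathcal G_\sigma$, even if positive weights depending on $G$ are allowed.

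To see this, normalize the $v_i$ and let $\phi$ be the angle between $v_i$ and $v_j$. Take $G=I+\sqrt{\sigma^2-1}\,J$, where $J$ rotates their plane by $\pi/2$ and vanishes on its orthogonal complement. Dominance requires $|M_{ij}M_{ji}|=|1-\sigma^2\sin^2\phi|<1$, so $\cos^2\phi>1/2$. Then $M(I)$ has unit diagonal and off-diagonal entries of modulus greater than $1/2$. Dominance fails in the row with the smallest weight.
\end{remark}

\subsection{Continuous-time estimates}

Fix $\sigma\ge1$ and vectors $b_1,\dots,b_n$ that span $\R^m$, for instance the unit vectors. Apply Theorem~\ref{thm:basis} with $R=1$ and $\mathcal C=\{G\in\mathcal G_\sigma\mid g(G)=1\}$. Multiply $T$ by a scalar so that $v_i=Tb_i$ satisfy \eqref{eq:K}. \emph{These vectors are used in \eqref{eq:controller} until the end of Section~\ref{sec:euler}.} They depend only on $\sigma$ and the $b_i$.

\begin{lemma}[Robust dissipativity of the funnel term]\label{lem:key}
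There is $\kappa\in(0,1]$, depending only on $\sigma$ and the $v_i$, with the following property. For every $G\in\mathcal G_\sigma$ there is a norm $|\delta|=\max_{\nu\in\mathcal N_G}\nu(\delta)$, given by a finite set $\mathcal N_G$ of linear functionals, such that $\|\delta\|\le|\delta|\le\|\delta\|/\kappa$ and
\begin{equation}\label{eq:key}
\nu\bigl(GH(\delta+w)\bigr)\ge\kappa g\,|\delta|
\end{equation}
whenever $\nu\in\mathcal N_G$, $\nu(\delta)=|\delta|$, $\|w\|\le\kappa|\delta|$ and $H\in\mathcal H_+$.
\end{lemma}

\begin{proof}
By scaling we may assume that $g=1$. A certificate for one $G\in\mathcal C$ is also valid for all nearby $G$, with the same constants $\omega_\mu$, because only the functionals $\ell_i$ change. Hence finitely many certificates cover $\mathcal C$. If $\mathcal N$ is one of them and is valid for $G$, put $\mathcal N_G:=\{c_0\,\mu\circ G^{-1}\mid\mu\in\mathcal N\}$. By compactness, the norm bounds hold with a common large $c_0$ and a common small $\kappa$.

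Let $\kappa_1$ be the least of the finitely many numbers $\omega_\mu/(2c_0)$, and decrease $\kappa$ so that $\kappa\|v_i\|\le\kappa_1$ for all $i$. Suppose that $\nu=c_0\,\mu\circ G^{-1}$ and $\nu(\delta)=|\delta|>0$. Then $c_0G^{-1}\delta/|\delta|\in F_\mu$, and (c) gives
\[
\sgn(\mu(v_i))\ip{v_i}{\delta+w}\ge2\kappa_1|\delta|-\|v_i\|\|w\|\ge\kappa_1|\delta|
\qquad\text{if }\mu(v_i)\ne0.
\]
Therefore
\[
\nu\bigl(GH(\delta+w)\bigr)=c_0\sum_{i=1}^nc_i\,\mu(v_i)\ip{v_i}{\delta+w}\ge c_0\kappa_1|\delta|\sum_{i=1}^n|\mu(v_i)|.
\]
The last sum is positive because $\mu\ne0$ and the $v_i$ span $\R^m$. Decreasing $\kappa$ once more proves \eqref{eq:key}.
\end{proof}

Put $\rho:=\beta/(2\|P\|+\beta)$ and equip $\R^m\times\R^q$ with the norm
\[
|(y,z)|_*:=\max\{|y|,\rho\|z\|\}.
\]

\begin{assumption}[Narrow funnel]\label{ass:narrow}
The gain belongs to $\mathcal G_\sigma$, and
\[
\alpha:=\min\Bigl\{\frac{\kappa g}{\psi_+}-\frac{L_f}{\kappa}\Bigl(1+\frac1\rho\Bigr),\ \frac\beta2\Bigr\}>0.
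\]
\end{assumption}

This is the counterpart of the dissipativity condition in \cite{BGM}. For a given plant with $G\in\mathcal G_\sigma$ and given $Y_0$ and $Z_0$, it holds whenever $\psi_+$ is small enough. It does not involve $Y_1$, $\Psi_1$ or $\inf\psi$. If $f$ is globally Lipschitz, it does not involve the reference at all.

For $s=(y,z)$ and $x\in K$, write $F(s,x):=(f(y,z)-G\gamma(x),\ Qz+Py)$.

\begin{lemma}[Dissipativity of the closed-loop field]\label{lem:diss}
Let Assumption~\ref{ass:narrow} hold, and let $s,\tilde s\in\mathcal B$, $x,\tilde x\in K$ and $t\ge0$. Suppose that $V:=|\tilde s-s|_*>0$ and
\[
\|\psi(t)(\tilde x-x)-(\tilde y-y)\|\le\kappa V.
\]
Then there is a linear functional $\chi\le|\cdot|_*$ with
\[
\chi(\tilde s-s)=V,\qquad\chi\bigl(F(\tilde s,\tilde x)-F(s,x)\bigr)\le-\alpha V.
\]
\end{lemma}

\begin{proof}
Let $(\delta,\zeta):=\tilde s-s$. If $V=|\delta|$, let $\chi$ act on the first component as some $\nu\in\mathcal N_G$ with $\nu(\delta)=V$. We have $\gamma(\tilde x)-\gamma(x)=H(\delta+w)/\psi(t)$ with $H\in\mathcal H_+$ and $\|w\|\le\kappa V$. By \eqref{eq:key},
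\[
\chi\bigl(F(\tilde s,\tilde x)-F(s,x)\bigr)\le\frac{L_f}{\kappa}\Bigl(V+\frac V\rho\Bigr)-\frac{\kappa g}{\psi_+}V\le-\alpha V.
\]
Otherwise $V=\rho\|\zeta\|$, and we let $\chi$ act on the second component as $\rho\ip{\zeta/\|\zeta\|}{\cdot\,}$. The same expression is then at most $-\beta V+\rho\|P\|V\le-\beta V/2$.
\end{proof}

\begin{lemma}[Perturbed trajectories]\label{lem:pert}
Let Assumption~\ref{ass:narrow} hold, and let $s$ be a closed-loop solution with admissible initial value. Let $\tilde s=(\tilde y,\tilde z):\R_{\ge0}\to\mathcal B$ be locally Lipschitz and $\tilde x:\R_{\ge0}\to K$. Suppose that, almost everywhere,
\[
\|\psi\tilde x-(\tilde y-\yr)\|\le\varepsilon_1,\qquad|\dot{\tilde s}-F(\tilde s,\tilde x)|_*\le\varepsilon_2.
\]
Then $V:=|\tilde s-s|_*$ satisfies
\[
V(t)\le\max\{e^{-\alpha t}V(0),\ \varepsilon_1/\kappa\}+\varepsilon_2/\alpha\qquad\forall\,t\ge0.
\]
\end{lemma}

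\begin{proof}
Since $\psi x=y-\yr$, Lemma~\ref{lem:diss} applies at almost every $t$ with $V(t)>\varepsilon_1/\kappa$. With the functional $\chi$ obtained at such a time, $V-\chi(\tilde s-s)$ has a minimum at $t$. If the derivatives exist, this gives
\[
\dot V(t)=\chi\bigl(\dot{\tilde s}(t)-\dot s(t)\bigr)\le-\alpha V(t)+\varepsilon_2.
\]
Thus $W:=V-\varepsilon_2/\alpha$ satisfies $\dot W\le-\alpha W$ almost everywhere on $\{W>\varepsilon_1/\kappa\}$. It cannot enter this set from outside, and the claim follows.
\end{proof}

\begin{theorem}[Contractivity for a sector of gains]\label{thm:contraction}
Let Assumption~\ref{ass:narrow} hold. Let $s$ and $\tilde s$ be closed-loop solutions with admissible initial values for references $\yr,\tilde y_{\rm ref}\in W^{1,\infty}$ that are bounded by $Y_0$. Then
\begin{equation}\label{eq:contraction}
|\tilde s(t)-s(t)|_*\le\max\Bigl\{e^{-\alpha t}|\tilde s(0)-s(0)|_*,\ \frac1\kappa\|\tilde y_{\rm ref}-\yr\|_\infty\Bigr\}\qquad\forall\,t\ge0.
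\end{equation}
If $\yr$ and $\psi$ are $\tau$-periodic, then all solutions with admissible initial values converge exponentially to one and the same $\tau$-periodic solution.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pert} with $\tilde x=(\tilde y-\tilde y_{\rm ref})/\psi$, $\varepsilon_1=\|\tilde y_{\rm ref}-\yr\|_\infty$ and $\varepsilon_2=0$. This proves \eqref{eq:contraction}. In the periodic case, the period map is therefore a strict contraction of the set of admissible initial values. By Proposition~\ref{prop:margin}, each of its orbits lies in a compact subset of that set. Hence it has a unique fixed point, and \eqref{eq:contraction} gives the convergence.
\end{proof}

Measurement noise acts as a change of the reference. Within the hypotheses of the theorem, Lipschitz noise thus changes the output by at most $1/\kappa$ times its amplitude, however fast it varies.

\begin{remark}[Initial errors in the Euclidean funnel]
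The polytope $K$ may be thin, but every initial error with $\|e(0)\|<\psi(0)$ can be accommodated. Put $x_0:=e(0)/\psi(0)$ and $\vartheta(t):=\max\{1-t,0\}$. Run the controller with the reference $\yr+\vartheta\psi x_0$ and the boundary $(1-\vartheta\|x_0\|)\psi$. The modified error starts at zero, Proposition~\ref{prop:margin} gives $\|e\|<\psi$, and for $t\ge1$ the original loop is recovered.
\end{remark}

\begin{remark}[Higher relative degree]
Consider
\[
y^{(r)}=f(y,\dots,y^{(r-1)},z)+Gu,\qquad \dot z=Qz+Py,
\]
with $\yr\in W^{r,\infty}$ and measured output derivatives. Following the constant-gain designs in \cite{BHT,Den}, put $e_j:=(\frac{\rm d}{{\rm d}t}+\lambda)^{j-1}e$ and $u=-\gamma(e_r/\psi)$, here with $\lambda:=1+\Psi_1/\inf\psi$. Define $y_j$ from $y$ in the same way. With output $y_r$ and internal state $(z,y_1,\dots,y_{r-1})$, the plant has the form \eqref{eq:plant} with a block triangular Hurwitz matrix. The results of Sections~\ref{sec:class}--\ref{sec:euler} apply to this transformed plant, with its constants in Assumption~\ref{ass:narrow}.

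If $\|e_{j+1}\|<\psi$, then $\frac{\rm d}{{\rm d}t}(\|e_j\|-\psi)\le-\lambda(\|e_j\|-\psi)$ almost everywhere. Hence $\|e\|<\psi$ for all time, provided that in addition $\|e_j(0)\|<\psi(0)$ for $j<r$.
\end{remark}

\section{Euler time discretization}\label{sec:euler}

Let $h>0$ and $t_k:=kh$. Implicit Euler for the closed loop reads
\begin{equation}\label{eq:IE}
s_{k+1}=s_k+hF(s_{k+1},x_{k+1}),\qquad x_k:=\frac{e_k}{\psi(t_k)},\qquad e_k:=y_k-\yr(t_k),
\end{equation}
where $s_k=(y_k,z_k)$. A solution is \emph{admissible} if $s_0$ is admissible and $x_k\in K$ for all $k$. We write $u_k:=-\gamma(x_k)$.

\begin{proposition}[Solvability and input bound]\label{prop:IE}
Let $G$ be positive definite and $h>0$. For every admissible $s_0$, the scheme \eqref{eq:IE} has an admissible solution. Every admissible solution satisfies $s_k\in\mathcal B$ and $\Phi(x_k)\le\Phi_0$. If $G\in\mathcal G_\sigma$, then also
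\begin{equation}\label{eq:U}
\|Gu_k\|\le U:=\frac1\kappa\max\{\|Gu_0\|,A\}\qquad\forall\,k\in\N_0.
\end{equation}
\end{proposition}

\begin{proof}
For $x\in\overline K$, put $y(x):=\yr(t_{k+1})+\psi(t_{k+1})x$ and $z(x):=(I-hQ)^{-1}(z_k+hPy(x))$. The admissible updates correspond to the fixed points of the continuous map
\[
\overline K\to K,\qquad x\mapsto\gamma^{-1}\Bigl(G^{-1}\Bigl[f(y(x),z(x))-\frac{y(x)-y_k}{h}\Bigr]\Bigr).
\]
Brouwer's theorem provides one. The inequality $(1+h\beta)\|z_{k+1}\|\le\|z_k\|+h\beta Z_0$ shows that $s_k\in\mathcal B$ for all $k$. As in \eqref{eq:xdot},
\[
\psi(t_{k+1})(x_{k+1}-x_k)=e_{k+1}-e_k-\bigl(\psi(t_{k+1})-\psi(t_k)\bigr)x_k=h(Gu_{k+1}+w_k)
\]
with $\|w_k\|\le A$. Convexity of $\Phi$ yields
\[
\Phi(x_{k+1})-\Phi(x_k)\le\frac{h}{\psi(t_{k+1})}\bigl(-g\|u_{k+1}\|^2+A\|u_{k+1}\|\bigr).
\]
So $\|u_{k+1}\|\le A/g$ or $\Phi(x_{k+1})\le\Phi(x_k)$, and $\Phi(x_k)\le\Phi_0$ follows by induction.

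For $G\in\mathcal G_\sigma$, the vectors $\delta_k:=Gu_k$ satisfy
\[
\delta_{k+1}=\delta_k-\frac{h}{\psi(t_{k+1})}GH_k(\delta_{k+1}+w_k),\qquad H_k\in\mathcal H_+.
\]
If $|\delta_{k+1}|\ge A/\kappa$, apply some $\nu\in\mathcal N_G$ with $\nu(\delta_{k+1})=|\delta_{k+1}|$. Then \eqref{eq:key} gives $|\delta_{k+1}|\le|\delta_k|$. Hence $|\delta_k|\le\max\{|\delta_0|,A/\kappa\}$, which implies \eqref{eq:U}.
\end{proof}

\begin{theorem}[Contractivity and uniform-in-time error]\label{thm:euler}
Let Assumption~\ref{ass:narrow} hold and let $h>0$. Any two admissible solutions of \eqref{eq:IE} satisfy
\[
|\tilde s_{k+1}-s_{k+1}|_*\le\frac{1}{1+h\alpha}\,|\tilde s_k-s_k|_*.
\]
In particular, an admissible solution is determined by $s_0$. If $s_0=s(0)$, then, with $M:=M_f+U+(\|Q\|+\beta)Z_0$,
\begin{equation}\label{eq:error}
\|e_k-e(t_k)\|\le|s_k-s(t_k)|_*\le\Bigl[\frac{A+U}{\kappa}+\Bigl(\frac{L_f}{\kappa}+\|Q\|+\|P\|\Bigr)\frac M\alpha\Bigr]h
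\end{equation}
for all $k\in\N_0$.
\end{theorem}

\begin{proof}
Let $V_k:=|\tilde s_k-s_k|_*$. If $V_{k+1}>0$, apply the functional from Lemma~\ref{lem:diss} at $t_{k+1}$ to the difference of the two recursions. This gives $V_{k+1}\le V_k-h\alpha V_{k+1}$.

For the error bound, let $\tilde s$ now denote the piecewise linear interpolant of $(s_k)$, which takes values in $\mathcal B$. Put $\tilde x(t):=x_{k+1}$ on $(t_k,t_{k+1}]$. By \eqref{eq:U},
\[
\|y_{k+1}-y_k\|\le(M_f+U)h,\qquad\|y_{k+1}-y_k\|+\|z_{k+1}-z_k\|\le Mh.
\]
On $(t_k,t_{k+1})$, the function $\psi\tilde x-(\tilde y-\yr)$ equals
\[
\bigl(\psi-\psi(t_{k+1})\bigr)x_{k+1}+(y_{k+1}-\tilde y)-\bigl(\yr(t_{k+1})-\yr\bigr),
\]
so its norm is at most $\varepsilon_1:=(A+U)h$. Moreover,
\[
\dot{\tilde s}-F(\tilde s,\tilde x)=F(s_{k+1},x_{k+1})-F(\tilde s,x_{k+1}).
\]
The singular term cancels in this difference. Its $|\cdot|_*$-norm is therefore at most $\varepsilon_2:=(L_f/\kappa+\|Q\|+\|P\|)Mh$. Lemma~\ref{lem:pert} now gives \eqref{eq:error}.
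\end{proof}

\begin{remark}
The proof treats the discretization as a perturbation of the reference and uses no Lipschitz bound for $\gamma$. For this reason \eqref{eq:error} does not contain $\inf\psi$, and the initial gap enters only through $\|Gu_0\|$. For scalar gains, the corresponding constant in \cite{BGM} grows at least like $(\inf\psi)^{-3}$ when $\psi_+$ is fixed.
\end{remark}

\section{Obstructions to contractivity}\label{sec:obstruction}

In this section $m\ge2$, and $K$ and $\gamma$ are general. A \emph{barrier feedback} consists of a bounded open convex set $K\ni0$ and a map $\gamma\in C^1(K,\R^m)$ that is unbounded near every point of $\partial K$ and has an invertible Jacobian at some point. No gradient or radial structure is assumed. We call $K$ \emph{smooth} if it has a unique supporting hyperplane at each boundary point. Both \eqref{eq:euclid} and \eqref{eq:controller} are of the form $u=-\gamma(e/\psi)$ with a barrier feedback.

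We apply the feedback to the stable plant $\dot y=-y+Gu$ with a constant width $\psi>0$:
\begin{equation}\label{eq:test}
\dot y=-y-G\gamma\bigl((y-\yr)/\psi\bigr).
\end{equation}
The feedback \emph{fails} for $(G,\psi)$ if, for some periodic $C^1$ reference, \eqref{eq:test} has a periodic solution with a Floquet multiplier of modulus greater than one. This excludes contractivity in every norm.

\begin{theorem}[Corners and a sector bound are necessary]\label{thm:obstruction}
Let $m\ge2$ and let $(K,\gamma)$ be a barrier feedback.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is smooth, then for Lebesgue-almost every $G\in\R^{m\times m}$ the feedback fails for all $\psi>0$.
\item For every $\psi>0$, the feedback fails for some positive definite $G$.
\item Let the feedback be \eqref{eq:euclid} and let $G$ be positive definite. If $G=G^\top$, then \eqref{eq:test} is exponentially contractive for all references and all $\psi>0$. If $G\ne G^\top$, then the feedback fails for all $\psi>0$.
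\end{enumerate}
\end{theorem}

The set $\mathcal G_\sigma$ has interior points for every $\sigma>1$. By (i), Theorem~\ref{thm:contraction} therefore has no analogue for barrier feedbacks with a smooth cross-section, even for sectors arbitrarily close to the scalar gains.

The proof uses the growth exponent of the associated switched linear system, a standard tool going back to work such as \cite{Bar}. Let $\mathcal H:=D\gamma(K)$ and
\[
\Lambda(G):=\sup\frac{\log\spr\bigl(e^{-\tau_kGH_k}\cdots e^{-\tau_1GH_1}\bigr)}{\tau_1+\dots+\tau_k}\in(-\infty,\infty],
\]
where the supremum is over $k\ge1$, $\tau_j>0$ and $H_j\in\mathcal H$. The function $\Lambda$ is lower semicontinuous, and $\Lambda(cG)=c\Lambda(G)$ for $c>0$.

Fix an invertible $H_0=D\gamma(x_0)$. Some $H_*\in\mathcal H$ is not a multiple of $H_0$. Otherwise $H_0^{-1}\gamma$ would have a Jacobian of the form $a(x)I$. Its $i$th component, and hence $a$, would then locally depend only on the $i$th variable, for each $i$. Since $m\ge2$, the function $a$ would be constant and $\gamma$ would be bounded.

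\begin{lemma}[Unstable periodic solutions]\label{lem:realize}
Let $G$ be invertible and $0<\psi<\Lambda(G)$. Then the feedback fails for $(G,\psi)$. The periodic reference $\yr$, the periodic solution $y$ and constants $c,h_0>0$ can be chosen such that the following holds. For every $h\in(0,h_0]$ and every nonempty open interval $I\subset(0,h)$, there are references arbitrarily close to $\yr$ in $W^{1,\infty}$ and equal to it outside $I$, whose solution with initial value $y(0)$ differs from $y$ by at least $c$ at some grid point $kh$.
\end{lemma}

\begin{proof}
Choose a product as in the definition of $\Lambda$, with $H_j=D\gamma(x_j)$, whose spectral radius exceeds $e^{\psi(\tau_1+\dots+\tau_k)}$. Let $x(\cdot)$ be a smooth periodic path in the convex hull of $x_0,\dots,x_k$ that first rests briefly at $x_0$ and then rests at each $x_j$ for the time $\tau_j$. Let $\tau$ be its period. If the first rest and the transitions are short enough, the monodromy matrix $\Pi$ of $\dot\delta=-GD\gamma(x(t))\delta$ satisfies $\spr\Pi>e^{\psi\tau}$.

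Let $y$ be the periodic solution of the linear equation $\dot y=-y-G\gamma(x(t/\psi))$, and put $\yr(t):=y(t)-\psi x(t/\psi)$. Then $y$ solves \eqref{eq:test} and has the monodromy matrix $e^{-\psi\tau}\Pi$. So the feedback fails.

By the principle of linearized instability, there is $c>0$ such that solutions $y^\sharp$ starting arbitrarily close to $y(0)$ reach the distance $2c$ from $y$. We take $c$ so small that the closed tube of radius $2c$ around $y$ lies inside the funnel. The vector field is bounded in this tube. Hence the passage from distance $c$ to distance $2c$ takes at least some time $h_0>0$, and it contains a grid point if $h\le h_0$. Decrease $h_0$ so that $x(t/\psi)=x_0$ on $[0,h_0]$.

Let $\vartheta$ be a smooth function that rises from $0$ to $1$ within a compact subinterval of $I$, and put $\tilde y:=y+\vartheta(y^\sharp-y)$. Using the local $C^1$ inverse of $\gamma$ near $x_0$, define
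\[
\tilde y_{\rm ref}:=\tilde y-\psi\,\gamma^{-1}\bigl(-G^{-1}(\dot{\tilde y}+\tilde y)\bigr)\quad\text{on }I,
\]
and $\tilde y_{\rm ref}:=\yr$ elsewhere. The two definitions agree near the ends of $I$, and $\tilde y$ solves \eqref{eq:test} for $\tilde y_{\rm ref}$. As $y^\sharp(0)\to y(0)$, we have $y^\sharp\to y$ in $C^2([0,h])$, and hence $\tilde y_{\rm ref}\to\yr$ in $W^{1,\infty}$. Finally, $\tilde y(0)=y(0)$ and $\tilde y=y^\sharp$ for $t\ge h$.
\end{proof}

Call $G$ \emph{regular} if it is invertible and the matrices $GH$, $H\in\mathcal H$, generate $\R^{m\times m}$ as a unital algebra.

\begin{lemma}[Rigidity for smooth cross-sections]\label{lem:rigid}
Let $K$ be smooth, and let $G_1,G_2$ be regular with $\Lambda(G_1)<\infty$ and $\Lambda(G_2)<\infty$. Then all eigenvalues of $G_2G_1^{-1}$ are real.
\end{lemma}

\begin{proof}
Let $G=G_j$ and $\Lambda=\Lambda(G)$. Let $\mathcal S$ be the semigroup generated by the matrices $e^{-\tau(GH+\Lambda I)}$ with $\tau\ge0$ and $H\in\mathcal H$. We first show that $\mathcal S$ is bounded, by a classical trace argument \cite{RR}. The span of $\mathcal S$ is a closed unital algebra that contains each $GH$. Hence $\mathcal S$ contains a basis of $\R^{m\times m}$. All elements of $\mathcal S$ have spectral radius at most one, so $|\tr(XX')|\le m$ for $X,X'\in\mathcal S$. Letting $X'$ run through the basis proves boundedness.

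In the norm $N_j(v):=\sup_{X\in\mathcal S}\|Xv\|$, the logarithmic norm of $-GH$ is at most $\Lambda$ for $H\in\mathcal H$. By convexity of the logarithmic norm, the same holds on the closed convex hull of $\mathcal H$. For such $H$ and $s\ge0$, this implies $N_j(v+sGHv)\ge(1-s\Lambda)N_j(v)$; see \cite{Sod}. The mean value theorem gives
\begin{equation}\label{eq:accretive}
N_j\bigl(x-x'+sG(\gamma(x)-\gamma(x'))\bigr)\ge(1-s\Lambda)N_j(x-x')\qquad(x,x'\in K,\ s\ge0).
\end{equation}

Let $\ell\ne0$ be a linear functional, and let $p\in\partial K$ maximize it on $\overline K$. Choose $x_k\to p$ in $K$ with $\|\gamma(x_k)\|\to\infty$ and $\gamma(x_k)/\|\gamma(x_k)\|\to d_\ell$. The unit vector $d_\ell$ does not depend on $j$. In \eqref{eq:accretive}, take $x=x_k$, replace $s$ by $s/\|\gamma(x_k)\|$, and let $k\to\infty$. We obtain
\begin{equation}\label{eq:birkhoff}
N_j(v+sG_jd_\ell)\ge N_j(v)\qquad(s\ge0)
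\end{equation}
for $v\in p-K$. As $K$ is smooth, the cone generated by $p-K$ is dense in $\{\ell\ge0\}$. So \eqref{eq:birkhoff} holds whenever $\ell(v)\ge0$. It follows that $\ell(G_jd_\ell)>0$, since otherwise $v=-G_jd_\ell$ and $s=1$ would violate it. If $\ell(v)=0$, then \eqref{eq:birkhoff} applies to $\pm v$ and thus holds for all $s\in\R$.

Suppose that $G_2G_1^{-1}$ has an eigenvalue $\lambda$ with $\operatorname{Im}\lambda>0$. A left eigenvector defines a real-linear surjection $\pi:\R^m\to\mathbb C$ with $\pi G_2=\lambda\pi G_1$. The quotient norms $\overline N_j(\zeta):=\min\{N_j(v)\mid\pi v=\zeta\}$ give periodic Lipschitz functions
\[
r_j(\theta):=\log\overline N_j(e^{\mathrm i\theta}).
\]
For fixed $\theta$, take $\ell(v):=\operatorname{Im}(e^{-\mathrm i\theta}\pi v)$ and $w_j:=e^{-\mathrm i\theta}\pi G_jd_\ell$. Then $\operatorname{Im}w_j>0$ and $w_2=\lambda w_1$. Hence the principal arguments satisfy $0<\arg w_1<\arg w_2$. Every $v$ with $\pi v=e^{\mathrm i\theta}$ lies in $\ker\ell$. By \eqref{eq:birkhoff}, the function
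\[
s\mapsto\log\overline N_j\bigl(e^{\mathrm i\theta}(1+sw_j)\bigr)=\log|1+sw_j|+r_j\bigl(\theta+\arg(1+sw_j)\bigr)
\]
is therefore minimal at $s=0$. Where $r_j$ is differentiable, this gives $r_j'(\theta)=-\cot\arg w_j$. Consequently $r_2'>r_1'$ almost everywhere. This is impossible, because both derivatives have integral zero over a period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
(i) We first show that almost every $G$ is regular. Put $X:=H_0^{-1}H_*$ and $Y:=GH_0$. For invertible $G$, the generated algebra contains $Y$, $Y^{-1}$ and $X=Y^{-1}GH_*$. So it suffices that the $m^2$ matrices $Y^iXY^j$, $0\le i,j<m$, are linearly independent. This is the nonvanishing of a polynomial in $Y$, and we check that the polynomial is not zero.

Since $X$ is not scalar, there is $v$ such that $v$ and $Xv-v$ are independent. In a basis starting with these vectors, $X$ has a nonzero diagonal entry and a nonzero off-diagonal entry. Permuting the basis shows that no entry of $X$ vanishes identically as a rational function of the basis. Hence all entries are nonzero in some basis. If $Y$ is diagonal in that basis with distinct eigenvalues, then the $Y^iXY^j$ span $\R^{m\times m}$.

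Let $E$ be the Borel set of invertible $G$ for which the polynomial is nonzero and $\Lambda(G)<\infty$. The Steinhaus--Weil theorem \cite{Str} states that $EE^{-1}$ is a neighbourhood of the identity if $E$ is a set of positive Haar measure in a locally compact group. On $GL_m(\R)$, Haar measure and Lebesgue measure have the same null sets. Every neighbourhood of $I$ contains rotations with nonreal eigenvalues, so $E$ is a null set by Lemma~\ref{lem:rigid}. Thus $\Lambda(G)=\infty$ almost everywhere, and Lemma~\ref{lem:realize} applies.

(ii) By homogeneity of $\Lambda$ and Lemma~\ref{lem:realize}, it suffices to find a positive definite $G$ with $\Lambda(G)>0$. Suppose that there is none. Lower semicontinuity then gives $\Lambda(J)\le0$ for every skew-symmetric $J$. Taking determinants of $e^{\pm JH}$ yields $\tr(JH)=0$, so every $H\in\mathcal H$ is symmetric. Since $\Lambda(I)\le0$, the invertible matrix $H_0$ is positive definite. Replacing $H$ by $H_0^{-1/2}HH_0^{-1/2}$ and $J$ by $H_0^{1/2}JH_0^{1/2}$ conjugates all products, so we may assume that $H_0=I$.

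Take two orthonormal eigenvectors of $H_*$ with different eigenvalues. Let $J$ rotate their plane by a right angle and vanish on its orthogonal complement. On this invariant plane, $JH_*$ has trace zero and is not skew-symmetric. For small $\tau>0$, the restriction of $e^{-\tau JH_*}$ therefore has determinant one and is not a rotation. By polar decomposition, there is $\tau'>0$ such that the restriction of $e^{-\tau'J}e^{-\tau JH_*}$ is symmetric positive definite, has determinant one, and differs from the identity. It has an eigenvalue greater than one, which contradicts $\Lambda(J)\le0$.

(iii) Here $\gamma(x)=x/(1-\|x\|)$, $D\gamma(0)=I$, and
\[
D\gamma(x)=\frac{I}{1-\|x\|}+\frac{xx^\top}{\|x\|(1-\|x\|)^2}\qquad(x\ne0).
\]
These matrices are positive definite and span the symmetric matrices, so every invertible $G$ is regular. If $G=G^\top$, the difference $\delta$ of two solutions of \eqref{eq:test} satisfies $\frac{\rm d}{{\rm d}t}\ip{\delta}{G^{-1}\delta}\le-2\ip{\delta}{G^{-1}\delta}$, by monotonicity of $\gamma$. The same quadratic form shows that $\Lambda(G)\le0$.

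If $G\ne G^\top$, let $G_1$ be its symmetric part. Then $GG_1^{-1}$ is similar to $G_1^{-1/2}GG_1^{-1/2}$, which is the sum of $I$ and a nonzero skew-symmetric matrix. It has nonreal eigenvalues. Lemma~\ref{lem:rigid} gives $\Lambda(G)=\infty$, and Lemma~\ref{lem:realize} applies.
\end{proof}

\begin{remark}[No uniform-in-time error bound]
Each failure in Theorem~\ref{thm:obstruction} was obtained from Lemma~\ref{lem:realize}. Consider a deterministic scheme that samples the reference at finitely many times per step, and choose $I$ to avoid these times. The scheme returns the same values for the two references of the lemma. For one of them, its nodal error reaches at least $c/2$, however small $h$ is. Hence no estimate of the type \eqref{eq:error}, with a constant determined by bounds on the data, can hold in these cases.
\end{remark}

\section{A worked example}\label{sec:example}

Consider $\dot y=-y+Gu$ with $m=2$, $\psi=1$ and
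\[
G=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
\]
Identify $\R^2$ with $\mathbb C$, so that $G$ is multiplication by $1+\mathrm i$. Under the Euclidean controller \eqref{eq:euclid}, the functions
\[
e(t)=\tfrac78\exp(-36\,\mathrm it),\qquad y=-\frac{8(1+\mathrm i)}{1-36\,\mathrm i}\,e,\qquad\yr=y-e
\]
form a periodic solution with a sinusoidal reference. In the frame rotating with $e$, the Jacobian of $\gamma$ is $\operatorname{diag}(64,8)$, and the variational equation becomes
\[
\dot\delta=-\begin{pmatrix}65&28\\28&9\end{pmatrix}\delta.
\]
It has the exponent $\sqrt{1568}-37\approx2.6$. The error keeps the distance $1/8$ from the funnel boundary, but the solution is exponentially unstable.

Now use \eqref{eq:controller} with $v_1=(3,0)$ and $v_2=(3,3)$, which satisfy \eqref{eq:K}. Write the difference of two solutions as $\delta=a_1Gv_1+a_2Gv_2$. Then
\[
\dot a_1=-a_1-9c_1a_1,\qquad\dot a_2=-a_2-18c_2(a_1+a_2),
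\]
with time-varying $c_1,c_2\ge1$. Hence $\max\{2|a_1|,|a_2|\}$ decays at least like $\exp(-10t)$, for every reference.

\section{Conclusion}\label{sec:conclusion}

For nonsymmetric gains, the cross-section of the funnel is decisive for contractivity. Among static $C^1$ barrier feedbacks on convex sets, a smooth cross-section fails for almost every gain. A suitable linear image of any centrally symmetric polytope works for a whole sector of gains, provided that the funnel is narrow enough. For such funnels the loop has a unique periodic response to periodic data, and implicit Euler is accurate uniformly in time. The sector bound is needed only for these properties, since the funnel bound holds for every positive definite gain.

The results have several limitations. The matrix $T$ is obtained by a compactness argument, and we have no quantitative bound on $\kappa$ or on the thinness of the polytope. Assumption~\ref{ass:narrow} uses a Lipschitz constant of $f$, whereas a one-sided constant suffices for scalar gains \cite{BGM}. The gain is constant and the internal dynamics are linear. The obstructions do not cover dynamic controllers, and cross-sections that have both corners and curved boundary parts are not classified.

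\end{document}
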